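# Directional replicability: sharp conditions for omitting the factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract.** To claim that an effect has the same sign in at least $r$ of $n$ independent studies, one usually doubles the smaller of two one-sided partial conjunction $p$-values. Djordjilović, Sofer and Dreyfuss showed that doubling is unnecessary for the Bonferroni combination when $r>(n+1)/2$. We find the exact size of their test and prove that doubling is unnecessary if and only if $r\ge n/3+1$. We answer their question about the Simes and Fisher combinations: here the condition $r>(n+1)/2$ is both necessary and sufficient (for Fisher, at levels up to $0.3$). For the Stouffer combination, $r\ge 1+3\sqrt n$ suffices, and the order $\sqrt n$ is optimal. Finally, when $r>(n+1)/2$, every monotone combination gives a test of size at most $\alpha+\alpha^2$ without doubling.

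## 1. Introduction

Many published findings are not confirmed by later studies (Ioannidis, 2005; Open Science Collaboration, 2015). Tests that certify an effect in several studies at once have therefore received much attention; Bogomolov and Heller (2023) give a survey.

Suppose that $n$ independent studies provide estimators $T_i\sim N(\theta_i,1)$, and let $n^+$ and $n^-$ count the positive and the negative components of $\theta=(\theta_1,\dots,\theta_n)$. For $2\le r\le n$, the directional replicability null hypothesis is
$$H_{r/n}:\ n^+<r\ \text{ and }\ n^-<r.$$
We denote the null parameter space by $\Theta_0$.

Write $\bar\Phi=1-\Phi$ for the standard normal survival function. The one-sided $p$-values of study $i$ are $p_i=\bar\Phi(T_i)$ and $q_i=1-p_i$. The density of $p_i$ is non-decreasing when $\theta_i\le0$, and that of $q_i$ is non-decreasing when $\theta_i\ge0$. Hence, on $(0,1]$,
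$$\frac{\mathrm{pr}(p_i\le x)}{x}\ \text{ is non-decreasing if }\theta_i\le0,\qquad \frac{\mathrm{pr}(q_i\le x)}{x}\ \text{ is non-decreasing if }\theta_i\ge0.\tag{1}$$
This property is known as uniform validity (Zhao et al., 2019).

Following Benjamini and Heller (2008), each direction is tested by combining its $m=n-r+1$ largest $p$-values. Throughout, $U$ is uniform on $[0,1]^m$, and bracketed subscripts denote order statistics in increasing order.

**Definition 1.** A *combining function* is a symmetric, coordinatewise non-decreasing, measurable function $f$ on $[0,1]^m$ such that $\mathrm{pr}\{f(U)\le x\}\le x$ for all $x\in[0,1]$. The associated partial conjunction $p$-values are
$$p^+_{r/n}=f(p_{(r)},\dots,p_{(n)}),\qquad p^-_{r/n}=f(q_{(r)},\dots,q_{(n)}).$$

The Bonferroni, Šidák and Simes functions are $mx_{(1)}$, $1-(1-x_{(1)})^m$ and $\min_i mx_{(i)}/i$. The Fisher and Stouffer functions are
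$$\mathrm{pr}\Big(\chi^2_{2m}\ge-2\sum_i\log x_i\Big),\qquad \bar\Phi\Big\{m^{-1/2}\sum_i\Phi^{-1}(1-x_i)\Big\}.$$

The customary $p$-value for $H_{r/n}$ is $2\min\{p^+_{r/n},p^-_{r/n}\}$ (Owen, 2009; Jaljuli et al., 2023). We study the test without the factor of two. For $\alpha\in(0,1/2)$, let $R^\pm$ be the event $[p^\pm_{r/n}\le\alpha]$, and put
$$c(\theta)=\mathrm{pr}_\theta(R^+\cup R^-),\qquad c^*=\sup_{\theta\in\Theta_0}c(\theta).$$
We say that the factor *can be omitted* if $c^*\le\alpha$ at every such level.

Djordjilović et al. (2026) proved that it can be omitted for the Bonferroni function when $r>(n+1)/2$, and noted the same for the Šidák function. They also treated $n=3$, $r=2$, and gave counterexamples for some small $r$. They left open the exact range of $r$, and asked whether their theorem extends to the Simes and Fisher functions. We settle both problems, the Fisher case at levels up to $0.3$. The table summarizes our results.

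| Function | The factor can be omitted | For smaller $r$ |
|---|---|---|
| Bonferroni | if and only if $r\ge n/3+1$ | the best factor is $2(n-2r+2)/(n-r+1)$ |
| Simes, Šidák | if and only if $r>(n+1)/2$ | $c^*\le\alpha+\alpha^2$ if $r\ge n/3+1$ |
| Fisher, $\alpha\le0.3$ | if and only if $r>(n+1)/2$ | $c^*\to\alpha$ if $r/\sqrt n\to\infty$ |
| Stouffer | if $r>(n+1)/2$ or $r\ge1+3\sqrt{n-r+1}$ | the order $\sqrt n$ cannot be lowered |

## 2. Directional replicability when $r$ exceeds $(n+1)/2$

Let $A=\{x:f(x)\le\alpha\}$, and write $x\wedge y$ for the coordinatewise minimum. We distinguish two kinds of combining function.

- We call $f$ *censored* if $x\wedge\frac12\in A$ implies $x\in A$. Since $\alpha<1/2$, the Bonferroni, Šidák and Simes functions are censored. So is the truncated product of Zaykin et al. (2002) with truncation point below $1/2$.
- We call $f$ *exclusive* if $x$ and $1-x$ never both lie in $A$. The Stouffer function is exclusive. So is any test that rejects when $\sum_i g(x_i)$ exceeds a positive constant, where $g$ is decreasing and $g(1-x)=-g(x)$. This covers the Edgington, logit and Cauchy combinations.

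**Theorem 1.** *Let $(n+1)/2<r\le n$. For every combining function, $c^*\le\alpha+\alpha^2$. Moreover, $c^*\le\alpha$ in each of the following cases:*

*(a) $f$ is censored;*

*(b) $f$ is exclusive;*

*(c) $f$ is the Fisher function and $\alpha\le0.3$.*

The proof pairs studies having non-positive effects with studies having non-negative effects. We describe the pairing for arbitrary $r$, since it is needed again in Section 3. Put
$$k=\max(n-2r+2,\,0),\qquad d=m-k=\min(m,\,r-1).$$
Thus $r>(n+1)/2$ exactly when $k=0$.

Fix $\theta\in\Theta_0$ and label the studies so that $\theta_1\le\dots\le\theta_n$. Then $\theta_i\le0$ for $i\le m$ and $\theta_i\ge0$ for $i\ge r$. For $j\le d$, pair study $j$ with study $j'=n+1-j$, so that $\theta_j\le0\le\theta_{j'}$, and set
$$P_j=\max(p_j,p_{j'}),\qquad Q_j=\max(q_j,q_{j'}).$$
For the $k$ indices $d<j\le m$ we have $\theta_j=0$, and we set $P_j=p_j$ and $Q_j=q_j$.

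No study is used twice, so the pairs $(P_j,Q_j)$ are independent. The vector $P$ consists of $m$ of the $p_i$, so its order statistics are at most $p_{(r)},\dots,p_{(n)}$. The same applies to $Q$, and therefore
$$R^+\subset[P\in A],\qquad R^-\subset[Q\in A].\tag{2}$$
We shall often use the following consequence of the monotonicity of $f$. If the coordinates of a random vector are independent, making them stochastically smaller cannot lower the probability of $A$.

Let $B=\{y\in\mathbb R^m:(\bar\Phi(y_1),\dots,\bar\Phi(y_m))\in A\}$, which is an increasing set. For independent standard normal vectors $Z$ and $W$, and for $\delta\in\mathbb R^d$, define
$$h(\delta)=\mathrm{pr}\big\{\big(Z_1\wedge(W_1+\delta_1),\dots,Z_d\wedge(W_d+\delta_d),Z_{d+1},\dots,Z_m\big)\in B\big\}.$$

**Lemma 1.** *Let $2\le r\le n$ and $\theta\in\Theta_0$.*

*(i) For $j\le d$, both $P_j$ and $Q_j$ are stochastically at least uniform, and there is $w_j\in[0,1]$ such that*
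$$\mathrm{pr}(P_j\le x)\le w_jx,\qquad \mathrm{pr}(Q_j\le x)\le(1-w_j)x\qquad(0\le x\le1/2).$$

*(ii) With $\delta_j=\theta_j+\theta_{j'}$, we have $c(\theta)\le h(\delta)+h(-\delta)$.*

*Proof.* (i) The first claim follows from (1), because $P_j\ge p_j$ and $Q_j\ge q_{j'}$. Let $a_j=\mathrm{pr}(p_j\le1/2)$ and $b_j=\mathrm{pr}(q_{j'}\le1/2)$. Both are at most $1/2$. For $x\le1/2$, independence and (1) give
$$\mathrm{pr}(P_j\le x)\le2a_jx(1-b_j),\qquad \mathrm{pr}(Q_j\le x)\le2b_jx(1-a_j).$$
The two coefficients of $x$ add up to $1-(1-2a_j)(1-2b_j)\le1$, so we may take $w_j=2a_j(1-b_j)$.

(ii) We have $P_j=\bar\Phi(T_j\wedge T_{j'})$. The numbers $0$ and $\delta_j$ lie between $\theta_j$ and $\theta_{j'}$, and their sum is $\theta_j+\theta_{j'}$. Concavity of $\log\bar\Phi$ therefore gives
$$\mathrm{pr}(T_j\wedge T_{j'}>y)=\bar\Phi(y-\theta_j)\bar\Phi(y-\theta_{j'})\le\bar\Phi(y)\bar\Phi(y-\delta_j).$$
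The right side is the survival function of $Z_j\wedge(W_j+\delta_j)$. Hence $\mathrm{pr}(P\in A)\le h(\delta)$. Changing signs gives $\mathrm{pr}(Q\in A)\le h(-\delta)$, and (2) completes the proof. ∎

*Proof of Theorem 1.* Here $k=0$ and $d=m$. Let $a=\mathrm{pr}(Z\in B)\le\alpha$.

For the general bound, let $S=\{j:\delta_j\ge0\}$ and $g_S=\mathrm{pr}(Z\in B\mid Z_S)$, and define $g_{S^c}$ in the same way. The vector $Z\wedge(W+\delta)$ lies below both $(Z_S,Z_{S^c})$ and $(Z_S,W_{S^c})$. Given $Z_S$, these two vectors are independent and identically distributed. Thus $h(\delta)\le E(g_S^2)$, and likewise $h(-\delta)\le E(g_{S^c}^2)$.

The centred functions of $Z_S$ and those of $Z_{S^c}$ form orthogonal subspaces of $L^2$. The projections of $1_B(Z)-a$ onto them are $g_S-a$ and $g_{S^c}-a$. Consequently
$$c(\theta)\le2a^2+\mathrm{var}(g_S)+\mathrm{var}(g_{S^c})\le2a^2+a(1-a)\le\alpha+\alpha^2.$$

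(a) Let $V=P\wedge Q\wedge\frac12$, which has independent coordinates. By Lemma 1(i), $\mathrm{pr}(V_j\le x)\le x$ for $x<1/2$, so $V_j$ is stochastically at least $U_j\wedge\frac12$. By (2) and censoring,
$$c(\theta)\le\mathrm{pr}(V\in A)\le\mathrm{pr}\big(U\wedge\tfrac12\in A\big)\le\mathrm{pr}(U\in A)\le\alpha.$$

(b) Since $B$ is increasing, $h(\delta)\le a\,\mathrm{pr}(W+\delta\in B)$. By the symmetry of $W$, also $h(-\delta)\le a\,\mathrm{pr}(W+\delta\in-B)$. The sets $B$ and $-B$ are disjoint, so $c(\theta)\le a\le\alpha$.

(c) We give this argument for arbitrary $k$. The Fisher region is $A=\{x:-\sum_j\log x_j\ge t\}$, where $t$ is the upper $\alpha$ quantile of the gamma distribution with shape $m$ and unit scale. Let $\xi_1,\dots,\xi_m$ be independent standard exponential variables, put $L=\log2$, and define
$$\beta(l)=\mathrm{pr}\Big\{\sum_{j\le l}\xi_j+\sum_{j>l}(\xi_j\wedge L)\ge t\Big\},\qquad l=0,\dots,m.$$
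Clearly $\beta(m)=\alpha$. Proposition 1 in the Supplementary material shows that $\beta$ is convex and $\beta(0)=0$.

By Lemma 1(i), for $j\le d$ the variable $-\log P_j$ is stochastically dominated by the mixture that equals $\xi_j$ with probability $w_j$ and $\xi_j\wedge L$ otherwise. The same holds for $-\log Q_j$ with the weights exchanged. For $j>d$, both variables are standard exponential. Let $N$ be a sum of independent Bernoulli variables with means $w_1,\dots,w_d$. Then (2) gives
$$c(\theta)\le E\{\beta(k+N)+\beta(m-N)\}\le\beta(m)+\beta(k)=\alpha+\beta(k).\tag{3}$$
The second inequality follows from convexity, since $k+N$ and $m-N$ lie in $[k,m]$ and add up to $k+m$. Taking $k=0$ proves (c). ∎

## 3. Directional replicability for smaller $r$

In this section $2\le r\le(n+1)/2$, so that $k=n-2r+2\ge1$ and $d=r-1$. Define
$$\kappa=\max\Big(1,\frac{2k}{m}\Big)=\max\Big\{1,\frac{2(n-2r+2)}{n-r+1}\Big\}.$$
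Then $\kappa<2$, and $\kappa=1$ exactly when $r\ge n/3+1$.

Djordjilović et al. (2026) evaluated the Bonferroni test at two limiting configurations. The concordant one has $r-1$ infinitely large positive effects. The discordant one has, in addition, $r-1$ infinitely large negative effects. We show that one of the two is always least favourable.

**Theorem 2.** *For the Bonferroni function, with $u=\alpha/m$, we have $c^*=\max(c_{\rm con},c_{\rm dis})$, where*
$$c_{\rm con}=1-(1-u)^m+\sum_{l=r}^m\binom ml u^l(1-2u)^{m-l},\qquad c_{\rm dis}=1-(1-2u)^k.$$
*Furthermore, $c_{\rm con}\le\alpha$ and $c^*\le\kappa\alpha$, while $c^*/\alpha\to\kappa$ as $\alpha\to0$. Hence $\kappa$ is the smallest constant that can replace the factor of two, and the factor can be omitted if and only if $r\ge n/3+1$.*

We first reduce $\Theta_0$ to finitely many configurations. For $0\le i,j\le d$, let $c_{ij}$ be the probability of $R^+\cup R^-$ when $d-i$ of the values $p_1,\dots,p_n$ equal $0$, another $d-j$ equal $1$, and the remaining $k+i+j$ are independent and uniform.

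**Lemma 2.** *If $f$ is censored, then $c^*\le\max_{0\le i,j\le d}c_{ij}$.*

*Proof.* Suppose that $\theta_l<0$. Let $G$ be the distribution function of $p_l$, and put
$$\eta=2G(1/2)\le1,\qquad p_l^*=\min\{G(p_l)/\eta,\,1\},$$
with $p_l^*=1$ if $\eta=0$. Since $G(p_l)$ is uniform, $p_l^*$ is uniform with probability $\eta$ and equals $1$ otherwise. By (1), $p_l^*\le p_l$ when $p_l\le1/2$, and $p_l^*\ge p_l$ when $p_l\ge1/2$. Writing $q_l^*=1-p_l^*$, we obtain
$$p_l^*\wedge\tfrac12\le p_l,\qquad q_l^*\wedge\tfrac12\le q_l.$$
If $\theta_l>0$, apply the same construction to $q_l$. If $\theta_l=0$, keep $p_l^*=p_l$.

Since $f$ is monotone and censored, rejection with $p$ implies rejection with $p^*$. At most $d$ effects are positive and at most $d$ are negative. The law of $p^*$ is therefore a mixture of the configurations that define the $c_{ij}$. ∎

*Proof of Theorem 2.* Among the $k+i+j$ uniform variables, let $Y$ count those at most $u$, and let $X$ count those at least $1-u$. Then
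$$c_{ij}=\mathrm{pr}(Y>i\ \text{or}\ X>j)=c_{ji},$$
with $c_{00}=c_{\rm dis}$ and $c_{0d}=c_{\rm con}$. Both of these values are limits of $c(\theta)$ along sequences in $\Theta_0$. By Lemma 2, the formula for $c^*$ follows if no other $c_{ij}$ exceeds their maximum.

First let $i,j\ge1$. If $Y>i$, then at least two of the first $k+j+1\le m+1$ uniform variables are at most $u$. The same reasoning applies to $X$, so
$$c_{ij}\le2\binom{m+1}2u^2=\frac{m+1}{m}\alpha^2\le\alpha-\frac{m-1}{2m}\alpha^2\le1-(1-u)^m\le c_{0d}.$$
The second inequality uses $\alpha(3m+1)/(2m)\le2\alpha<1$.

Now let $i=0$ and put $v=u/(1-u)$. Given $Y=0$, the variable $X$ is binomial with $k+j$ trials and success probability $v$. The event $X\le j$ says that at most $j$ successes precede the $k$th failure. Hence
$$1-c_{0j}=(1-u)^{k+j}S_j,\qquad S_j=\sum_{l=0}^jb_l,\qquad b_l=\binom{k+l-1}{l}v^l(1-v)^k.$$
The ratio $b_{l+1}/b_l=v(k+l)/(l+1)$ is non-increasing in $l$. It follows that $S_j/b_{j+1}=\sum_{l=0}^jb_{j-l}/b_{j+1}$ is non-decreasing in $j$, so $S_{j+1}/S_j$ is non-increasing. Thus $\log(1-c_{0j})$ is concave in $j$, and $c_{0j}\le\max(c_{00},c_{0d})$. This proves the formula for $c^*$.

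In the concordant configuration, $X$ and $Y$ are both binomial with parameters $m$ and $u$. Since $r\ge2$,
$$c_{\rm con}\le\mathrm{pr}(Y\ge1)+\mathrm{pr}(X\ge2)=\mathrm{pr}(Y\ge1)+\mathrm{pr}(Y\ge2)\le E(Y)=\alpha.$$
Also $c_{\rm dis}\le2ku$, so $c^*\le\kappa\alpha$. Finally, $c_{\rm con}/\alpha\to1$ and $c_{\rm dis}/\alpha\to2k/m$ as $\alpha\to0$. ∎

The discordant configuration is harmful because the Bonferroni function ignores strong evidence in the opposite direction. The Stouffer function counts such evidence against rejection, and this changes the order of the threshold.

**Theorem 3.** *For the Stouffer function, $c^*\le\alpha$ if $r-1\ge3\sqrt m$. Conversely, $c^*>\alpha$ if $r-1<m/(1+\sqrt{2m})$.*

*Proof.* Here $B=\{y:\sum_jy_j\ge z\sqrt m\}$, where $z=\Phi^{-1}(1-\alpha)>0$. Write $\psi=2\bar\Phi$. For $x,y\ge0$,
$$\psi(x+y)\le\psi(x)\psi(y),\qquad\psi(x)\le e^{-x\sqrt{2/\pi}},\qquad\psi(x)+\psi(y)\le1+\psi(x+y),\tag{4}$$
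because $\psi(0)=1$ and $\psi$ is both log-concave and convex on $[0,\infty)$. We also have
$$\psi(x)\psi(y)\le\psi\big(\sqrt{x^2+y^2}\big).\tag{5}$$
Indeed, $x\bar\Phi(x)/\Phi'(x)=\int_0^\infty\exp\{-s-s^2/(2x^2)\}\,ds$ increases with $x$. So $\log\psi(\sqrt x)$ is convex in $x$ and vanishes at $0$, which gives (5).

Suppose that $d\ge3\sqrt m$. Since $d<m$, this forces $m\ge10$. Take $\delta$ as in Lemma 1(ii), write $x_+=\max(x,0)$, and put
$$\Delta^\pm=\sum_{j\le d}(\pm\delta_j)_+,\qquad\bar\delta=\frac1d\sum_{j\le d}|\delta_j|=\frac{\Delta^++\Delta^-}{d}.$$
When $\delta_j<0$, exchanging $Z_j$ and $W_j$ shows that $Z_j\wedge(W_j+\delta_j)$ has the same law as $\{Z_j\wedge(W_j+|\delta_j|)\}-|\delta_j|$. With $\bar Z$ denoting the mean of $Z_1,\dots,Z_m$, we get
$$h(\delta)=\mathrm{pr}\Big\{m\bar Z\ge z\sqrt m+\Delta^-+\sum_{j\le d}(Z_j-W_j-|\delta_j|)_+\Big\}.$$
On this event $\bar Z>0$, so the last sum is at least
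$$\Lambda=\sum_{j\le d}(D_j-|\delta_j|)_+,\qquad D_j=Z_j-\bar Z-W_j.$$
The variable $\Lambda$ is independent of $\bar Z$. Setting $\lambda=\{2/(\pi m)\}^{1/2}$ and using (4),
$$h(\delta)\le E\,\bar\Phi\Big(z+\frac{\Delta^-+\Lambda}{\sqrt m}\Big)\le\alpha\,\psi(\Delta^-/\sqrt m)\,E(e^{-\lambda\Lambda}).$$
The same bound holds for $h(-\delta)$ with $\Delta^+$ in place of $\Delta^-$. Adding the two, and using the last inequality of (4) and $d\ge3\sqrt m$, we find
$$c(\theta)\le\alpha\{1+\psi(3\bar\delta)\}E(e^{-\lambda\Lambda}).\tag{6}$$

Each $D_j$ is centred normal with variance $\sigma^2=2-1/m\ge(4/3)^2+(1/3)^2$. By the Cauchy–Schwarz inequality, $(x+y)/\sigma\le\{(3x/4)^2+(3y)^2\}^{1/2}$. So (5) gives $\mathrm{pr}(D_j>x+y)\ge\bar\Phi(3x/4)\psi(3y)$ for $x,y\ge0$. Therefore
$$\begin{aligned}1-E\{e^{-\lambda(D_j-y)_+}\}&=\int_0^\infty\lambda e^{-\lambda x}\,\mathrm{pr}(D_j>x+y)\,dx\\&\ge\psi(3y)\int_0^\infty\lambda(1-\lambda x)\bar\Phi(3x/4)\,dx\\&=\frac{\psi(3y)}{3\sqrt m}\cdot\frac{4-8/(3\sqrt m)}{\pi}\ \ge\ \frac{\psi(3y)}{d}.\end{aligned}$$
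Here we used $\int_0^\infty\bar\Phi(x)\,dx=(2\pi)^{-1/2}$, $\int_0^\infty x\bar\Phi(x)\,dx=1/4$ and $4-8/(3\sqrt{10})>3.15>\pi$.

The $D_j$ are jointly normal with covariances $-1/m$. Jointly normal variables with non-positive covariances are negatively associated (Joag-Dev and Proschan, 1983). In particular, $E\prod_jg_j(D_j)\le\prod_jEg_j(D_j)$ for non-negative non-increasing functions $g_j$. Together with the convexity of $\psi$, this yields
$$E(e^{-\lambda\Lambda})\le\exp\Big\{-\frac1d\sum_{j\le d}\psi(3|\delta_j|)\Big\}\le\exp\{-\psi(3\bar\delta)\}.$$
Since $(1+x)e^{-x}\le1$, inequality (6) gives $c(\theta)\le\alpha$.

For the converse, let $d$ effects equal $\tau>0$ and the other $m$ equal zero. Except with probability at most $dm\bar\Phi(\tau/\sqrt2)$, the $m$ null estimators are the smallest ones. Hence
$$\mathrm{pr}(R^+)\ge\alpha-dm\bar\Phi(\tau/\sqrt2).$$
Consider the event that all non-null estimators are at most $\tau$ and all null estimators are at most $-(d\tau+z\sqrt m)/k$. On it, any $m$ estimators add up to at most $-z\sqrt m$, so $R^-$ occurs and $R^+$ does not. Thus
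$$c(\theta)-\alpha\ge2^{-d}\,\bar\Phi\{(d\tau+z\sqrt m)/k\}^m-dm\bar\Phi(\tau/\sqrt2).$$
As $\tau\to\infty$, the logarithms of the two terms are asymptotic to $-md^2\tau^2/(2k^2)$ and $-\tau^2/4$. The first term dominates when $d\sqrt{2m}<k=m-d$, which is the stated condition. ∎

**Remark 1.** For $n=100$, the condition $r>(n+1)/2$ requires $r\ge51$. Theorem 2 lowers this to $35$, and Theorem 3 to $27$. For $n=1000$ the three values are $501$, $335$ and $92$. Theorem 2 also proves validity in the cases $n=20$, $r\in\{8,9,10\}$, which Djordjilović et al. (2026) left undecided.

For the Simes and Fisher functions the range in Theorem 1 cannot be extended, but the excess over $\alpha$ is often small.

**Theorem 4.** *Let $2\le r\le(n+1)/2$.*

*(a) For the Simes, Šidák and Fisher functions, $c^*>\alpha$.*

*(b) For every censored function, $c^*\le\kappa\alpha+(2-\kappa)\alpha^2$.*

*(c) For the Fisher function with $\alpha\le0.3$, $c^*\le\alpha+\min\{k\alpha/m,\ 11k/(r-1)^2\}$.*

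*Proof.* (a) All three functions satisfy $\mathrm{pr}(U\in A)=\alpha$; for the first, this is the theorem of Simes (1986). Choose $\varepsilon>0$ so small that $A$ contains every point with a coordinate at most $\varepsilon$, and no point of $[1-\varepsilon,1]^m$.

Let $d$ effects equal $\tau$ and the rest equal zero, and let $U$ collect the $m$ null $p$-values. As $\tau\to\infty$, these are the $m$ largest $p$-values with probability tending to one, so $\mathrm{pr}(R^+\cap[U\in A])\to\alpha$. On the disjoint event $U\in[1-\varepsilon,1]^m$, at least $m\ge r$ of the $q_i$ are at most $\varepsilon$, and $R^-$ occurs. Hence $c^*\ge\alpha+\varepsilon^m$.

(b) We use Theorem 5.1 of Hoeffding (1948). For a symmetric square-integrable function of $m$ independent and identically distributed variables, the covariance of two copies sharing $l$ arguments is at most $l/m$ times the variance. So if two uniform vectors $U$ and $U'$ share $l$ coordinates and are otherwise independent, then with $a=\mathrm{pr}(U\in A)$,
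$$\mathrm{pr}(U\in A,\ U'\in A)\le a^2+\frac lm\,a(1-a).\tag{7}$$

In the configuration defining $c_{ij}$, choose two sets of $m$ studies. Each consists of the $d-j$ studies with $p$-value $1$ and of $k+j$ studies with uniform $p$-values. The sets can be chosen to share exactly $(k+j-i)_+$ uniform $p$-values. On $R^+$, both vectors of $p$-values lie in $A$. They stay in $A$ when each entry equal to $1$ is replaced by a new independent uniform variable, separately in each vector.

Thus (7) bounds $\mathrm{pr}(R^+)$ with $l=(k+j-i)_+$. By symmetry it bounds $\mathrm{pr}(R^-)$ with $l=(k+i-j)_+$. These two values of $l$ add up to $\max(2k,\,k+|i-j|)\le\kappa m$. Hence $c_{ij}\le\kappa a+(2-\kappa)a^2$, and the claim follows from $a\le\alpha$ and Lemma 2.

(c) By (3), it suffices to bound $\beta(k)$. Convexity gives $\beta(k)\le k\alpha/m$. Since $t>m$ by Proposition 1, Chebyshev's inequality gives
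$$\beta(k)\le\mathrm{pr}\Big\{\sum_{j\le k}\xi_j-k\ge d(1-L)\Big\}\le\frac{k}{d^2(1-L)^2}\le\frac{11k}{d^2}.\qquad∎$$

## 4. Choosing $r$ from the data

By Theorems 1 and 2, the corrected Bonferroni $p$-value
$$\tilde p_r=\max\{n-r+1,\ 2(n-2r+2)\}\,\min\{p_{(r)},q_{(r)}\}$$
is valid for $H_{r/n}$ at all levels below $1/2$, for every $r\ge2$. For $r=1$ it is the ordinary two-sided Bonferroni $p$-value. The fixed-sequence procedure of Djordjilović et al. (2026), which starts above $(n+1)/2$, can therefore start at any prespecified $r_0$. No correction is paid if $r_0\ge n/3+1$.

Test $r=r_0,r_0+1,\dots$ in turn, stopping when $\tilde p_r>\alpha$. Let $\hat r$ be the last rejected index, or $0$ if there is none. If $\hat r>\max(n^+,n^-)$, then the first true hypothesis in the sequence was rejected, which has probability at most $\alpha$. So $\hat r$ is a $1-\alpha$ lower confidence bound for $\max(n^+,n^-)$. It can be informative even when only a minority of the studies show an effect.

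## 5. Discussion

The closest earlier work is Djordjilović et al. (2026), who posed the problem and introduced the two configurations in Theorem 2. Their main theorem is the Bonferroni case of Theorem 1(a), and our proofs do not rely on it. The case $r=n$ goes back to Sasabuchi (1980) and Berger (1989), and Lemma 1(i) refines that result for two studies.

Moving each parameter to zero or infinity, as in Lemma 2, is a familiar device in the control of directional errors (Shaffer, 1980; Finner, 1999). Heller and Solari (2024) use property (1) at the point $1/2$, as we do in Lemma 1(i). They double the individual $p$-values and obtain simultaneous bounds for $n^+$ and $n^-$, whereas our tests address a single $r$ and use undoubled $p$-values.

Several of our results do not need normality. Parts (a) and (c) of Theorem 1 and the upper bounds in Theorems 2 and 4 use only independence, continuity and (1). They therefore hold for one-sided tests in continuous families with monotone likelihood ratio, including $t$-tests with unequal sample sizes (Zhao et al., 2019; Ellis et al., 2020). Independence cannot simply be dropped: if $n=r=2$, $\theta=0$ and $T_1=T_2$, the Bonferroni test rejects with probability $2\alpha$.

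The direction of the effect can be reported at no further cost. Suppose that we claim $n^+\ge r$ on $R^+$ and $n^-\ge r$ on $R^-$. If both statements are false, the probability of an error is at most $c^*$. If only one is false, it is at most $\alpha$, by the validity of the corresponding one-sided test.

Two questions remain. We do not know whether the term $\alpha^2$ in Theorem 1 can be removed for every combining function in the normal model. In particular, for the Fisher function with $0.3<\alpha<1/2$ we have proved only the bound $\alpha+\alpha^2$. Also, Theorem 3 determines the order of the Stouffer threshold but not its constant.

## Appendix A. Supplementary material

**Proposition 1.** *Let $\alpha\le0.3$, and let $t$, $L$ and $\beta$ be as in the proof of Theorem 1(c). Then $t>m$, $\beta(0)=0$, and $\beta$ is convex on $\{0,\dots,m\}$.*

*Proof.* If $m=1$, then $t=-\log\alpha>1>L$ and the claims are immediate. Let $m\ge2$. Write $\Gamma_l$ for a gamma variable with shape $l$ and unit scale, with $\Gamma_0=0$. Let $e_l(x)=e^{-x}x^l/l!$, which is the density of $\Gamma_{l+1}$. For $x>0$,
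$$\mathrm{pr}(\Gamma_{l+1}\ge x)-\mathrm{pr}(\Gamma_l\ge x)=e_l(x).\tag{8}$$

We first bound $t$. Put $x_l=l-1+2L>l$ and $\gamma_l=\mathrm{pr}(\Gamma_l\ge x_l)$. Since $e_l$ decreases on $[l,\infty)$, identity (8) gives
$$\gamma_{l+1}-\gamma_l=e_l(x_l)-\int_{x_l}^{x_l+1}e_l(x)\,dx\ge0.$$
Hence $\gamma_m\ge\gamma_2=(1+L)/(2e)>0.3\ge\alpha$, and so $t\ge m-1+2L>m$. In particular $t>mL$, which gives $\beta(0)=0$.

Now fix $1\le l\le m-1$, and let $I(x,y)$ be the indicator of the event
$$x+y+\sum_{j<l}\xi_j+\sum_{j>l+1}(\xi_j\wedge L)\ge t.$$
By exchangeability, $\beta(l+1)-2\beta(l)+\beta(l-1)$ is the expectation of
$$I(\xi_l,\xi_{l+1})-I(\xi_l\wedge L,\xi_{l+1})-I(\xi_l,\xi_{l+1}\wedge L)+I(\xi_l\wedge L,\xi_{l+1}\wedge L).$$
This expression vanishes unless both $\xi_l$ and $\xi_{l+1}$ exceed $L$, an event of probability $1/4$. Given that event, the two excesses over $L$ are independent standard exponential variables.

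Put $M=t-2L-\sum_{j>l+1}(\xi_j\wedge L)$. The bound on $t$ gives
$$M\ge m-1-(m-l-1)L\ge l.$$
Conditioning on $M$ and applying (8) twice, we conclude that
$$\beta(l+1)-2\beta(l)+\beta(l-1)=\tfrac14E\{e_l(M)-e_{l-1}(M)\}=\tfrac14E\Big\{e_{l-1}(M)\Big(\frac Ml-1\Big)\Big\}\ge0.\qquad∎$$
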